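# The exact convergence rate of regularized learning in games: Optimal noise conditions and a sharp exploration threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Giannou, Vlatakis-Gkaragkounis and Mertikopoulos proved that "follow the generalized leader" (FTGL) methods converge locally to strict Nash equilibria, at a rate set by the regularizer and the learning rate. We determine how far this guarantee extends. For feedback with moments of any order $q>1$, we replace their noise condition by a necessary and sufficient one, and we identify the exact constant in the rate. For bandit feedback, we lower the required exploration from $n^{-r}$, $r<1/2$, to a sharp threshold, which has order $\log\log n/n$ for a constant learning rate. The critical constant is an explicit large-deviation exponent of Dickman type. Above the threshold we compute the exact rate; just below it, even a dominant-strategy equilibrium can be the limit of play with probability zero. Finally, we show that the strategies actually played by EXP3 can converge at the rate $\log\log\log n/(n\log n)$, and that this is optimal over all non-degenerate tunings.

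## 1 Introduction

Players who learn from their own payoffs can confirm that a strategy is good only by sometimes playing another one. Frequent experiments keep them away from equilibrium, while rare experiments make their estimates unreliable. This raises two questions: *How much uncertainty can regularized learning absorb before its convergence rate changes? And how fast can the strategies that are actually played approach equilibrium?*

The natural targets are strict Nash equilibria, the only stable equilibria of regularized learning under uncertainty [9]. The reference result on rates is Theorem 1 of Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [10]. It states that an FTGL method initialized suitably near a strict equilibrium $x^*$ satisfies, with high probability,

$$\|X_{i,n}-x_i^*\|_1\le 2\sum_{\alpha\ne\alpha_i^*}\phi_i(d_i-c_i\tau_n),\qquad \tau_n=\sum_{k\le n}\gamma_k. \tag{1}$$

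Here $\gamma_n$ is the learning rate, $\phi_i$ depends only on the regularizer, and $d_i$ and $c_i>0$ are constants.

That theorem needs more than two moments of the noise and a growth condition that is only sufficient. In the bandit case, it needs an exploration rate $\varepsilon_n\propto n^{-r}$ with $r<1/2$. The bound (1) then concerns an internal state of the algorithm, and the played strategies converge more slowly than $n^{-1/2}$ [10, Remark 4.1].

**Our contributions.** Without changing the algorithms, we prove the following.

1. We give a necessary and sufficient condition on the learning rate and the moment bounds for (1) to hold in all games. Under it, the constant in the rate is exactly the payoff gap (Theorem 1).
2. For bandit feedback, the critical exploration is $\lambda^*\gamma_n\log\log\tau_n/\tau_n$, with $\lambda^*$ explicit. Above it, (1) holds and we find the exact rate, which depends on the feedback at the critical order (Theorem 2). Below it, convergence can fail almost surely (Theorem 4).
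3. We prove a lower bound on the rate of the played strategies that is valid for every regularizer, with a sharp constant (Theorem 3).

| | Giannou et al. [10] | This paper |
|---|---|---|
| Noise condition | sufficient, $q>2$ | necessary and sufficient, $q>1$ |
| Noise of size $n^r$, constant $\gamma_n$ | $r<\frac12-\frac1q$ | $r<\min\{\frac12,1-\frac1q\}$ |
| Exploration, constant $\gamma_n$ | $n^{-r}$, $r<\frac12$ | threshold $\lambda^*\log\log n/n$ |
| Played strategies of EXP3, best tuning | $n^{-r}$, $r<\frac12$ | $\log\log\log n/(n\log n)$ |

**Related work.** Cohen et al. [3] gave earlier rates for EXP3 in potential games. Results of the type (1) have since been obtained for coherent sets [15], for sets closed under better replies [1], and for robust equilibria of continuous games [14]. Lotidis et al. [13] added momentum and obtained a superlinear rate for the internal state. To our knowledge, the bandit guarantees for finite games in this line of work all need $r<1/2$, so the played strategies remain slower than $n^{-1/2}$. Heavy-tailed noise has been studied for mirror descent [2] and stochastic approximation [16].

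Other results are global and hold in expectation. Ito et al. [12] proved last-iterate convergence of Tsallis-INF in zero-sum games with a unique pure equilibrium. For a single player, Zhan et al. [20] showed that its expected simple regret has order $1/n$. They also stressed that importance-weighted estimates fluctuate on the scale of their mean at this sampling rate [21]. Our guarantees are local and pathwise, so they are not comparable with these. Cowan and Katehakis [4] showed that single-player policies based on sample means can have arbitrarily slow almost sure regret growth; Corollary 3(a) is in that spirit.

As for techniques, the induction that keeps the scores near equilibrium and Lemma B.1 come from [10]. The condition in Theorem 1 is a weighted version of the strong-law criteria of Prokhorov [18] and of Fuk and Nagaev [8]. The bandit proofs use geometric blocking, as in the law of the iterated logarithm, and Cramér's change of measure [5].

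## 2 Preliminaries

**Finite games.** There are finitely many players $i$. Each has a finite set $\mathcal A_i$ of $A_i\ge2$ actions and a payoff function $u_i$, extended multilinearly to mixed profiles $x$. We write $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$ and $v(x)=(v_{i\alpha}(x))_{i,\alpha}$. Unmarked norms are sup norms.

**Nash equilibrium.** Fix a pure profile $x^*=\alpha^*$, and put

$$u_{i\alpha}=u_i(\alpha;\alpha^*_{-i}),\qquad u_i^*=u_i(\alpha^*),\qquad \Delta_{i\alpha}=u_i^*-u_{i\alpha}.$$

A *deviation* is a pair $(i,\alpha)$ with $\alpha\in\mathcal A_i\setminus\{\alpha_i^*\}$. We assume throughout that $x^*$ is a *strict Nash equilibrium*, meaning that $\Delta_{i\alpha}>0$ for every deviation. Since $\|x_i-x_i^*\|_1=2\sum_{\alpha\ne\alpha_i^*}x_{i\alpha}$, it suffices to bound the probabilities of deviations.

## 3 Regularized learning

Starting from a deterministic score vector $Y_1$, the template of [10] reads

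$$X_{i,n}=Q_i(Y_{i,n}),\qquad Y_{i,n+1}=Y_{i,n}+\gamma_nV_{i,n}. \tag{FTGL}$$

The rates $\gamma_n>0$ are deterministic, with $\tau_n\to\infty$ and $\tau_0=0$. We write $\mathcal F_n$ for the history before the signal $V_n$ is generated, so $V_n$ is $\mathcal F_{n+1}$-measurable. The score gaps and the sets of initial conditions of interest are

$$Z_{i\alpha,n}=Y_{i\alpha_i^*,n}-Y_{i\alpha,n},\qquad \mathcal W_M=\{y: y_{i\alpha_i^*}-y_{i\alpha}>M\text{ for all deviations}\}.$$

**3.1. The choice map.** The mixed strategy $Q_i(y)$ maximizes $\langle y,x\rangle-\sum_\alpha\theta_i(x_\alpha)$ over the simplex. The kernel $\theta_i$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\inf\theta_i''>0$. The *rate function* $\phi_i$ is the inverse of $\theta_i'$, extended by $0$ for $t\le\theta_i'(0^+)$ and by $1$ for $t\ge\theta_i'(1)$.

The entropic kernel $x\log x$ gives exponential weights, with $\phi_i(t)=\min\{e^{t-1},1\}$. A kernel is *non-steep* if $\theta_i'(0^+)$ is finite, as for $x^2/2$. In that case $\phi_i(-t)=0$ for large $t$.

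**3.2. The feedback model.** We consider two models.

**Model 1** (Signals with bounded moments). Here $V_n=v(X_n)+b_n+U_n$ with $\mathbb E[U_n\mid\mathcal F_n]=0$. For some $q>1$ and deterministic bounds $\bar b_n,\sigma_n$ that do not depend on $Y_1$, we assume

$$\|b_n\|\le \bar b_n\to0, \tag{A1}$$

$$\mathbb E[\|U_n\|^q\mid\mathcal F_n]\le\sigma_n^q. \tag{A2}$$

For $q>2$, this is the general model of [10].

**Model 2** (Bandit feedback). Given $\mathcal F_n$, the players independently draw actions $\alpha_{i,n}$ from the *played strategies*

$$\hat X_{i,n}=(1-\varepsilon_n)\,Q_i(Y_{i,n}+D_{i,n})+\varepsilon_n/A_i,$$

where $\varepsilon_n\in[0,1]$ is deterministic and $D_n$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$ and the profile $\alpha_n$, player $i$ receives a reward $R_{i,n}\in[-K,K]$ with a fixed law $\nu_i(\alpha_n)$ of mean $u_i(\alpha_n)$. The signal is

$$V_{i\alpha,n}=\mathbb 1\{\alpha_{i,n}=\alpha\}\,R_{i,n}/\hat X_{i\alpha,n},\qquad 0/0:=0.$$

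Let $L(t)=\log\log\max\{t,e^e\}$, and define the *critical scale*

$$\omega_n=\gamma_nL(\tau_n)/\tau_n.$$

In this model we always assume, for a deterministic sequence $\zeta_n$ that does not depend on $Y_1$, that

$$\varepsilon_n\to0,\qquad\omega_n\to0,\qquad\|D_n\|\le\zeta_n=o(\tau_n). \tag{B1}$$

For example, $\gamma_n\propto n^{-p}$ gives $\omega_n\sim(1-p)\log\log n/n$ if $p<1$, and $\omega_n\sim\log\log\log n/(n\log n)$ if $p=1$.

*Remark 3.1.* Deterministic rewards and $D_n=0$ give the bandit model of [10]. We call the entropic method with $D_n=0$ EXP3. Optimistic methods take $D_n=\gamma_nV_{n-1}$, and extra-gradient methods take $\gamma_n$ times an estimate from a preliminary sample. Both have $\zeta_n=O(\tau_n/L(\tau_n))$ when $\inf_n\varepsilon_n/\omega_n>0$ and $\gamma_n=O(\gamma_{n-1})$.

## 4 Analysis & Results

**4.1. Statement and discussion of the main results.** We begin with Model 1. Put

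$$a_n=\frac{\gamma_n\sigma_n}{\tau_n},\qquad B_j=\{n:2^j\le\tau_n<2^{j+1}\},\qquad s_j^2=\sum_{n\in B_j}a_n^2.$$

With the convention $e^{-c/0}=0$, our condition is

$$\sum_na_n^q<\infty\qquad\text{and}\qquad\sum_{j\ge0}e^{-c/s_j^2}<\infty\ \text{ for every }c>0. \tag{A3*}$$

**Theorem 1.** *Consider Model 1.*

1. *Suppose (A3\*) holds. For all $\delta>0$ and $0<\eta<\min\Delta_{i\alpha}$ there is an $M$ such that, if $Y_1\in\mathcal W_M$, then with probability at least $1-\delta$,*
$$X_{i\alpha,n+1}\le\phi_i\big(-(\Delta_{i\alpha}-\eta)\tau_n\big)\quad\text{for all }n\ge0\text{ and all deviations.}$$
2. *Suppose (A3\*) holds. For every $Y_1$, almost surely on $\{X_n\to x^*\}$, every deviation satisfies*
$$X_{i\alpha,n+1}=\phi_i\big(-(\Delta_{i\alpha}+o(1))\tau_n\big).$$
3. *Suppose (A3\*) fails. Then there are $\kappa>0$ and independent symmetric $U_n$ satisfying (A2) with the following property. In the game with payoffs $\kappa u$, and with $b_n=0$, we have $\mathbb P(X_n\to x^*)=0$ for all kernels and all $Y_1$.*

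Assumption (A3) of [10] asks that $\tau_n^{-1-\beta q/2}\sum_{k\le n}\gamma_k^{1+q/2}\sigma_k^q$ be summable for some $\beta<1$, with $q>2$. It implies (A3\*), as shown in Appendix C. So part 1 contains the theorem of [10], indexed as in its proof.

**Corollary 1.** *If $\gamma_n\propto n^{-p}$ with $p<1$ and $\sigma_n\propto n^r$, then (A3\*) holds if and only if $r<\min\{1/2,1-1/q\}$.*

A single moment bound does not capture the structure of bandit noise, so Model 2 needs a finer description. For $\alpha\in\mathcal A_i$, let $R$ have law $\nu_i(\alpha;\alpha^*_{-i})$, and set

$$\Lambda_{i\alpha}(s)=\int_0^s\frac{\mathbb E[e^{tR}]-1}{t}\,dt.$$

When $R\equiv1$, this is the cumulant generating function of the Dickman distribution [17]. For deviations, define

$$I_{i\alpha}=\sup_{s>0}\{su_i^*-\Lambda_{i\alpha}(s)\}\in(0,\infty],\qquad \lambda^*=\max_{(i,\alpha)}\frac{A_i}{I_{i\alpha}}<\infty.$$

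Finally, for $\ell\in(0,\infty]$, let

$$w^+_{i\alpha}(\ell)=\inf_{s>0}\frac{\Lambda_{i\alpha}(s)+1/\ell}{s},\qquad w^-_{i\alpha}(\ell)=\sup_{s<0}\frac{\Lambda_{i\alpha}(s)+1/\ell}{s}.$$

**Theorem 2.** *In Model 2, suppose that $\lambda:=\liminf\varepsilon_n/\omega_n\in(\lambda^*,\infty]$. For each deviation, put*

$$\underline c_{i\alpha}=u_i^*-w^+_{i\alpha}(\lambda/A_i),\qquad \overline c_{i\alpha}=u_i^*-w^-_{i\alpha}(\lambda/A_i).$$

*Then $\underline c_{i\alpha}>0$, and the following hold.*

1. *For all $\delta>0$ and $0<\eta<\min\underline c_{i\alpha}$ there is an $M$ such that, if $Y_1\in\mathcal W_M$, then with probability at least $1-\delta$, for all $n\ge0$ and all deviations,*
$$\max\Big\{X_{i\alpha,n+1},\ \hat X_{i\alpha,n+1}-\frac{\varepsilon_{n+1}}{A_i}\Big\}\le\phi_i\big(-(\underline c_{i\alpha}-\eta)\tau_n\big).$$
2. *For every $Y_1$, almost surely on $\{\hat X_n\to x^*\}$, we have $X_{i\alpha,n}=\phi_i(O(1)-Z_{i\alpha,n})$ and*
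$$\liminf_n Z_{i\alpha,n}/\tau_n\ge\underline c_{i\alpha},\qquad\limsup_nZ_{i\alpha,n}/\tau_n\le\overline c_{i\alpha}. \tag{2}$$
3. *Both inequalities in (2) are equalities if $\lambda=\infty$. They are also equalities if $\varepsilon_n/\omega_n\to\lambda<\infty$ and $\phi_i(-c\tau_n)=o(\omega_n)$ for all $c>0$.*

If $\lambda=\infty$, then $\underline c_{i\alpha}=\overline c_{i\alpha}=\Delta_{i\alpha}$. The internal state then converges as it does under full information, and this tuning needs no knowledge of the game. If $\lambda<\infty$, then $\underline c_{i\alpha}<\Delta_{i\alpha}<\overline c_{i\alpha}$, unless the deviation always pays zero. So $\omega_n$ is exactly the scale at which the rate begins to depend on the feedback.

A lower bound on the played strategies needs a non-degeneracy condition. For instance, with positive rewards and no exploration, a non-steep method started at any vertex stays there, whether or not that vertex is an equilibrium. We therefore assume:

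$$\liminf\varepsilon_n\tau_n/\gamma_n>0,\quad\text{or all rewards are nonpositive.} \tag{B2}$$

The second alternative is the usual loss-based setting, and it allows $\varepsilon_n=0$.

**Theorem 3.** *In Model 2, assume (B2), and fix any kernels, any $Y_1$ and any deviation. Let $e_n\ge0$ be a deterministic sequence such that*

$$\mathbb P\big(\hat X_n\to x^*\text{ and }\hat X_{i\alpha,n}\le e_n\text{ for all large }n\big)>0.$$

*Then*

$$\liminf_n\frac{\sum_{k\le n}e_k}{\log\tau_n\cdot\log\log\tau_n}\ge\frac1{I_{i\alpha}}.$$

*In particular, $\limsup\hat X_{i\alpha,n}/\omega_n\ge1/I_{i\alpha}$ almost surely on $\{\hat X_n\to x^*\}$.*

No regularity is required of $e_n$, so exploring in prescheduled bursts does not help. The next result shows that convergence itself can be lost below the threshold.

**Theorem 4.** *In Model 2, let $D_n=0$ and let all rewards be nonnegative. Suppose that*

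$$\liminf\varepsilon_n\tau_n/\gamma_n>0\qquad\text{and}\qquad\limsup\varepsilon_n/\omega_n<\lambda^*.$$

*Suppose also that $h_n=\gamma_n/\varepsilon_n$ is eventually nondecreasing, and that $\phi_i(-ch_n)=o(\varepsilon_n)$ for all $i$ and all $c>0$. Then $\mathbb P(X_n\to x^*)=0$ for every $Y_1$.*

For concrete schedules, these theorems give the following.

**Corollary 2.** *In Model 2, let $\gamma_n\propto n^{-p}$ with $p\in[0,1]$.*

*(a) If $\varepsilon_n\propto n^{-r}$ with $r\in(0,1)$, then Theorem 2 holds with $\underline c_{i\alpha}=\overline c_{i\alpha}=\Delta_{i\alpha}$.*

*(b) Run EXP3 with $p<1$ and $\varepsilon_n=c\log\log n/n$ for large $n$, where $c>0$. If $c>(1-p)\lambda^*$, then (1) holds locally with high probability. If $c\le(1-p)\lambda^*$, then for every $Y_1$ and every choice of constants, (1) almost surely fails for some $n$.*

**Corollary 3.** *In Model 2, let $D_n=0$ and $\omega_n^*=\log\log\log n/(n\log n)$.*

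*(a) Let the kernels be non-steep, and let $\varepsilon_n\to0$ be any positive non-summable sequence. With $\gamma_n=\varepsilon_n$, on the event of Theorem 2(1), every deviation satisfies $\hat X_{i\alpha,n}=\varepsilon_n/A_i$ for large $n$.*

*(b) Run EXP3 with $\gamma_n\sim\log\log n/n$ and $\varepsilon_n\sim\lambda\omega_n^*$, where $\lambda^*<\lambda<\infty$. On the event of Theorem 2(1), every deviation satisfies $\hat X_{i\alpha,n}\sim\lambda\omega_n^*/A_i$.*

*(c) For every tuning of EXP3 that satisfies (B1) and (B2), every deviation satisfies $\limsup\hat X_{i\alpha,n}/\omega_n^*\ge1/I_{i\alpha}$ almost surely on $\{\hat X_n\to x^*\}$.*

For a deviation attaining $\lambda^*$, the constants in (b) and (c) match as $\lambda\downarrow\lambda^*$. So $\omega_n^*$ is the optimal order whenever $\lambda^*>0$. This includes all games whose rewards are all positive or all negative.

**4.2. Sketch of proof and main techniques.** Complete proofs are in the appendices.

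**Step 1.** We bound the accumulated noise by a multiple of $\tau_n$ plus a random constant, whose law is controlled uniformly in $Y_1$. The induction of [10] then gives the local rates. In Model 1, this bound comes from the Fuk–Nagaev inequality on the blocks $B_j$.

**Step 2.** Suppose an action is sampled with probability $\ell\omega_n$. On the clock $\log\tau_n$, its samples resemble a Poisson process of intensity $\ell\log\log\tau_n$, and its average score is an exponentially discounted sum of these samples. This is the origin of the Dickman law. The average exceeds $u_i^*$ in the $j$-th block with probability roughly $j^{-\ell I_{i\alpha}}$, which is summable when $\ell I_{i\alpha}>1$.

**Step 3.** For the lower bounds, an averaging argument finds many time windows in which the action is rarely sampled. In each of them we tilt the law of the samples. The tilt is adapted to the play, so it applies to any regularizer.

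**Step 4.** Below the threshold, a convergent trajectory would have to cross a band of small score gaps infinitely often. Inside this band, one sample of the deviation reverses the order of the scores.

## 5 A worked example

Consider the Prisoner's Dilemma with deterministic payoffs $1,2,3,4$. Mutual defection pays $2$, and a unilateral deviation pays $1$. Hence

$$I_{i\alpha}=\max_{s>0}\Big\{2s-\int_0^s\frac{e^t-1}{t}\,dt\Big\}\approx0.719,\qquad\lambda^*\approx2.78.$$

Run EXP3 with any constant learning rate and $\varepsilon_n=c\log\log n/n$ for large $n$.

- For $c=2.8$, Theorem 2 gives local convergence with high probability. The rate is geometric for $X_n$ and of order $\log\log n/n$ for $\hat X_n$.
- For $c=2.7$, Theorem 4 shows that play converges to mutual defection with probability zero, from every initial condition, although defection is strictly dominant.

## 6 Concluding remarks

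The rate of regularized learning is insensitive to uncertainty over a much wider range than was known, and this range has an explicit boundary. Our guarantees remain local, and we have not estimated the margin $M$, which may be very large near the threshold. The lower bounds concern importance-weighted estimates rather than all bandit algorithms. At the critical constant, Corollary 2 shows that (1) fails for EXP3, but we do not determine whether convergence survives.

## A Martingale limit theory

**Theorem A.1** (Fuk–Nagaev inequality). *For each $q>1$ there is a constant $C_q$ with the following property. If $\xi_k$ is a finite martingale difference sequence with $\mathbb E[|\xi_k|^q\mid\mathcal F_k]\le c_k^q$ for deterministic $c_k$, then for all $x>0$,*

$$\mathbb P\Big(\max_n\Big|\sum_{k\le n}\xi_k\Big|\ge x\Big)\le C_q\frac{\sum_kc_k^q}{x^q}+2\exp\Big(-\frac{x^2}{C_q\sum_kc_k^2}\Big).$$

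For $q>2$ this is Fuk's inequality [7] (see also [19]), since the conditional variances are at most $c_k^2$. For $q\le2$ the first term alone suffices, by the inequalities of Doob and Burkholder [11] and the bound $(\sum\xi_k^2)^{q/2}\le\sum|\xi_k|^q$.

**Theorem A.2** (Lévy's Borel–Cantelli lemma [6]). *If $\mathcal G_n$ is a filtration and $E_n\in\mathcal G_{n+1}$, then almost surely on $\{\sum_n\mathbb P(E_n\mid\mathcal G_n)=\infty\}$, infinitely many $E_n$ occur.*

**Lemma A.3.** *Suppose $\mathbb EW=0$, and either $\mathbb EW^2\le C$ or $W\le C$. Then for $\eta>0$,*

$$\mathbb P(W\ge-\eta)\ge\min\Big\{\frac{\eta^2}{\eta^2+C},\frac{\eta}{\eta+C}\Big\}.$$

*Proof.* Use Cantelli's inequality in the first case, and Markov's inequality for $C-W$ in the second. ∎

We call a random variable $\Xi$, defined for every initial condition, *tight* if $\sup_{Y_1}\mathbb P(\Xi>M)\to0$ as $M\to\infty$. Finite sums and maxima of tight variables are tight.

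## B The choice map and the rate constants

**Lemma B.1** (cf. [10, Lemma B.1]). *Let $x=Q_i(y)$ and $\alpha,\beta\in\mathcal A_i$.*

*(a) If $y_\alpha\ge y_\beta$, then $x_\alpha\ge x_\beta$.*

*(b) $x_\alpha\le\phi_i(\theta_i'(1)-(y_\beta-y_\alpha))$.*

*(c) If $x_\beta>0$, then $x_\alpha=\phi_i(\theta_i'(x_\beta)-(y_\beta-y_\alpha))$.*

*Proof.* The optimality conditions give a $\mu$ such that $y_\alpha-\mu=\theta_i'(x_\alpha)$ if $x_\alpha>0$, and $y_\alpha-\mu\le\theta_i'(0^+)$ otherwise. Hence $x_\alpha=\phi_i(y_\alpha-\mu)$ and $y_\beta-\mu\le\theta_i'(1)$. All three claims follow, since $\phi_i$ is nondecreasing. ∎

Now fix $i$ and $\alpha\in\mathcal A_i$, and drop these indices. Let $m(s)=\mathbb E[e^{sR}]$, where $R$ has law $\nu_i(\alpha;\alpha_{-i}^*)$ and mean $u=u_{i\alpha}$. Put

$$\psi(s)=\Lambda'(s)=\frac{m(s)-1}{s}=\int_0^1m'(sx)\,dx,$$

$$g(s)=sm'(s)-m(s)+1,\qquad J(s)=s\psi(s)-\Lambda(s).$$

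The function $\psi$ is continuous and nondecreasing, with $\psi(0)=u$. Consequently $w^\pm(\infty)=u$, and $I>0$ for a deviation. Also $g(0)=0$, $g'(s)=sm''(s)$ and $J'(s)=g(s)/s$. Therefore

$$g\ge0,\qquad J(s)=\int_0^1g(sx)\,\frac{dx}x. \tag{3}$$

**Lemma B.2.** *Let $\ell\in(0,\infty)$.*

*(a) $w^+(\ell)=\sup\{\psi(s):s>0,\ \ell J(s)<1\}$, and $w^+(\ell)>u$ unless $R\equiv0$.*

*(b) For a deviation, $w^+(\ell)<u^*$ if and only if $\ell I>1$. If $\ell I<1$, then $w^+(\ell)>u^*$.*

*Proof.* If $R\equiv0$, then $\psi=J=w^+=0$. For a deviation we then have $u^*>0$ and $I=\infty$, so the claims hold.

Otherwise $m''>0$. Then $\psi$ and $g$ increase strictly on $[0,\infty)$, and $J$ increases from $0$ to $\infty$. The function $(\Lambda(s)+1/\ell)/s$ has derivative $(J(s)-1/\ell)/s^2$. Its minimum is thus attained where $J(s)=1/\ell$, and it equals $\psi(s)$ there. This proves (a).

In (b), both sides of the equivalence say that $su^*-\Lambda(s)>1/\ell$ for some $s>0$. If $\ell I<1$, then $su^*-\Lambda(s)<1/\ell$ at the minimizer, so $w^+(\ell)>u^*$. ∎

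Replacing $R$ by $-R$ turns $w^+$ into $-w^-$, which gives the counterpart of (a) for $w^-$.

## C Proof of Theorem 1

**Lemma C.1.** *Under (A1), (A2) and (A3\*), for every $\eta>0$ the variable*

$$\Xi_\eta=\sup_{n\ge0}\Big\{\Big\|\sum_{k\le n}\gamma_k(b_k+U_k)\Big\|-\eta\tau_n\Big\}$$

*is tight.*

*Proof.* Since $\sum_{k\le n}\gamma_k\bar b_k=o(\tau_n)$ and $\eta$ is arbitrary, it suffices to treat one coordinate $\xi_k$ of $\gamma_kU_k$.

For $k\in B_j$ we have $\gamma_k\sigma_k\le2^{j+1}a_k$. By Theorem A.1, the probability that a partial sum within $B_j$ exceeds $\eta2^{j-1}$ in absolute value is at most

$$\pi_j=C_q(4/\eta)^q\sum_{k\in B_j}a_k^q+2\exp\big(-\eta^2/(16C_qs_j^2)\big).$$

These bounds are summable by (A3\*). Outside an event of probability at most $\sum_{j\ge j_0}\pi_j$, adding up the blocks gives

$$\Big|\sum_{k\le n}\xi_k\Big|\le\sum_{k:\tau_k<2^{j_0}}|\xi_k|+\eta\tau_n\quad\text{for all }n.$$

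The finite sum on the right has mean at most $\sum_{k:\tau_k<2^{j_0}}\gamma_k\sigma_k$. Choose $j_0$ large and then apply Markov's inequality. ∎

*Proof of part 1.* Choose a neighborhood $\mathcal U$ of $x^*$ on which $v_{i\alpha_i^*}-v_{i\alpha}\ge\Delta_{i\alpha}-\eta/2$ for all deviations. By Lemma B.1(b), there is $M_0\ge\max_i\theta_i'(1)$ with $Q(\mathcal W_{M_0})\subseteq\mathcal U$. Choose $M_1\ge0$ such that $\mathbb P(\Xi_{\eta/4}>M_1)\le\delta$ for every $Y_1$, and set $M=M_0+2M_1$.

Let $Y_1\in\mathcal W_M$ and work on $\{\Xi_{\eta/4}\le M_1\}$. If $X_1,\dots,X_n\in\mathcal U$, then

$$Z_{i\alpha,n+1}>M+(\Delta_{i\alpha}-\eta/2)\tau_n-2(M_1+\eta\tau_n/4)=M_0+(\Delta_{i\alpha}-\eta)\tau_n.$$

Hence $X_{n+1}\in\mathcal U$, and the inequality holds for all $n\ge0$ by induction. Lemma B.1(b) gives the claim. ∎

*Proof of part 2.* By Lemma C.1, $\tau_n^{-1}\sum_{k\le n}\gamma_k(b_k+U_k)\to0$ almost surely. On $\{X_n\to x^*\}$, continuity of $v$ then gives $Z_{i\alpha,n+1}/\tau_n\to\Delta_{i\alpha}$. Apply Lemma B.1(c) with $\beta=\alpha_i^*$. ∎

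*Proof of part 3.* We construct independent symmetric $\xi_n$ with $\mathbb E|\xi_n|^q\le\sigma_n^q$ such that $S_n=\sum_{k\le n}\gamma_k\xi_k$ satisfies, for some $c_0>0$,

$$\limsup|S_n|/\tau_n\ge c_0\quad\text{almost surely.} \tag{4}$$

Suppose first that $\sum a_n^q=\infty$. Let $\xi_n$ take each of the values $\pm\tau_n/\gamma_n$ with probability $\frac12\min\{1,a_n^q\}$, and the value $0$ otherwise. By Borel–Cantelli, $|S_n-S_{n-1}|=\tau_n$ infinitely often. So (4) holds with $c_0=1/2$.

Suppose instead that $\sum_je^{-c/s_j^2}=\infty$ for some $c>0$. Let $\xi_n=\sigma_nG_n/\mu_q$, where the $G_n$ are independent standard Gaussians and $\mu_q$ is their $L^q$ norm. The block sums $\sum_{n\in B_j}\gamma_n\xi_n$ are independent centered Gaussians with standard deviation at least $2^js_j/\mu_q$. Since $\inf_{x\ge0}e^{x^2}\mathbb P(G_1\ge x)>0$, Borel–Cantelli shows that infinitely many of them are at least $2^j\sqrt c/\mu_q$. So (4) holds with $c_0=\sqrt c/(4\mu_q)$.

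By Kolmogorov's zero–one law and symmetry, (4) implies $\limsup S_n/\tau_n\ge c_0$ almost surely. Put the noise $\xi_n$ on the coordinate of one deviation $(i,\alpha)$, and zero on the others. In the game $\kappa u$,

$$Z_{i\alpha,n+1}\le Z_{i\alpha,1}+2\kappa\|u\|\tau_n-S_n.$$

If $2\kappa\|u\|<c_0$, this is negative infinitely often. By Lemma B.1(a), $X_n$ does not converge to $x^*$. ∎

*Proof that (A3) implies (A3\*).* By Hölder's inequality and (A3),

$$\sum_{k\le n}\gamma_k^2\sigma_k^2\le\tau_n^{1-2/q}\Big(\sum_{k\le n}\gamma_k^{1+q/2}\sigma_k^q\Big)^{2/q}=O(\tau_n^{1+\beta}).$$

So $s_j^2=O(2^{-(1-\beta)j})$, and $\sum a_n^2<\infty$. Both parts of (A3\*) follow, because $q>2$ and $e^{-c/s_j^2}\le s_j^2/c$. ∎

*Proof of Corollary 1.* Here $a_n\asymp n^{r-1}$ and $s_j^2\asymp2^{j(2r-1)/(1-p)}$. The first series in (A3\*) converges exactly when $r<1-1/q$. The second converges for all $c$ exactly when $r<1/2$. ∎

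## D Proofs for bandit feedback

Fix a player $i$ and an action $\alpha$, possibly $\alpha_i^*$. Keep the notation of Appendix B, and write

$$P_n=\hat X_{i\alpha,n},\qquad\chi_n=\mathbb 1\{\alpha_{i,n}=\alpha\},\qquad V_n=\chi_nR_n/P_n,\qquad S_n=\sum_{k\le n}\gamma_kV_k.$$

We use three facts repeatedly.

- We have $\mathbb E|V_n|\le K$ and $P_n\ge\varepsilon_n/A_i$.
- Given $\mathcal F_n$ and $\chi_n=1$, the law of $R_n$ is the mixture of the laws $\nu_i(\alpha;\alpha_{-i})$ with weights given by $\hat X_{-i,n}$. Let $m_n,\psi_n$ be the functions $m,\psi$ of this mixture. On any bounded interval, $m_n,m_n',\psi_n$ are uniformly as close as we wish to $m,m',\psi$ once $\hat X_n$ is close enough to $x^*$.
- Since $\gamma_n/\tau_n\le\omega_n\to0$, we have $\tau_{n+1}\sim\tau_n$. The points $\tau_n/T$ therefore partition $[0,1]$ with mesh tending to $0$ as $T\to\infty$.

The last fact, and comparison with $\int L(t)\,dt/t$, also give

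$$\sum_{k\le n}\omega_k\sim\log\tau_n\cdot\log\log\tau_n. \tag{5}$$

### D.1 An upper bound on the scores

**Lemma D.1.** *Let $\ell=\infty$ if $\alpha=\alpha_i^*$. Otherwise let $\ell=\liminf\varepsilon_n/(A_i\omega_n)$, and assume $\ell>0$. Let $w>w^+(\ell)$. For every small enough neighborhood $\mathcal U$ of $x^*$, with $G_k=\mathbb 1\{\hat X_k\in\mathcal U\}$, the variable*

$$\sup_{n\ge0}\Big\{\sum_{k\le n}\gamma_kG_k(V_k-u)-(w-u)\tau_n\Big\}$$

*is tight.*

*Proof.* By the definition of $w^+$, there are $s,\eta>0$, $\ell'\in(0,\ell)$ and $w'<w$ such that

$$\ell'\big(sw'-\Lambda(s)-s\eta\big)>1. \tag{6}$$

Since $\Lambda(s)\ge su$, we have $w'>u$. Take $\mathcal U$ so small that $\psi_k\le\psi+\eta$ on $[0,s]$ and $\hat X_{i\alpha_i^*,k}\ge1/2$ whenever $G_k=1$. In both cases of the lemma, there is a deterministic $n_0$ such that $P_k\ge\ell'\omega_k$ whenever $k\ge n_0$ and $G_k=1$.

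For large $T$ and $\tau_k\le T$, put

$$\vartheta=\frac{s\ell'L(T)}T,\qquad x_k=\frac{\tau_k/L(\tau_k)}{T/L(T)},\qquad f_k=\psi(sx_k)-u+\eta\ge0.$$

We have $x_k\le1$ because $t/L(t)$ is increasing. If $k\ge n_0$ and $G_k=1$, then $\vartheta\gamma_k/P_k\le sx_k$. As $\psi_k$ is nondecreasing,

$$\mathbb E[e^{\vartheta\gamma_kV_k}\mid\mathcal F_k]=1+\vartheta\gamma_k\psi_k(\vartheta\gamma_k/P_k)\le e^{\vartheta\gamma_k(u+f_k)}.$$

Hence $\exp\big(\vartheta\sum_{k=n_0}^n\gamma_k[G_k(V_k-u)-f_k]\big)$ is a supermartingale as long as $\tau_n\le T$.

Next, $\max_k|x_k-\tau_k/T|\to0$ as $T\to\infty$. Indeed, $L(\tau_k)\ge L(T)-\log2$ when $\tau_k\ge\sqrt T$, and $x_k\le L(T)/\sqrt T$ otherwise. By convergence of Riemann sums,

$$\frac1T\sum_{k:\tau_k\le T}\gamma_kf_k\to\int_0^1\psi(sx)\,dx-u+\eta=\frac{\Lambda(s)}s-u+\eta.$$

The maximal inequality for nonnegative supermartingales now gives

$$\mathbb P\Big(\max_{n:\tau_n\le T}\sum_{k=n_0}^n\gamma_kG_k(V_k-u)\ge(w'-u)T\Big)\le e^{-\ell'L(T)[sw'-\Lambda(s)-s\eta+o(1)]}.$$

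By (6), this is at most $(\log T)^{-\kappa}$ for some $\kappa>1$ and all large $T$, uniformly in $Y_1$.

Take $T=\rho^j$ with $\rho=(w-u)/(w'-u)>1$. These probabilities are summable in $j$. If $\rho^{j-1}<\tau_n\le\rho^j$, then $(w'-u)\rho^j\le(w-u)\tau_n$. So, if none of the events with $j>j_0$ occurs, the supremum in the lemma is at most the sum of $\gamma_k|V_k-u|$ over the $k$ with $k<n_0$ or $\tau_k\le\rho^{j_0}$. This finite sum has mean bounded uniformly in $Y_1$. Choose $j_0$ large and apply Markov's inequality. ∎

The proof does not use how $\hat X_n$ is computed from past rewards. It therefore applies equally to $-V_n$, with $-w^-$ in place of $w^+$. On $\{\hat X_n\to x^*\}$ we have $G_n=1$ eventually. Thus, almost surely on this event,

$$w^-(\ell)\le\liminf S_n/\tau_n\le\limsup S_n/\tau_n\le w^+(\ell). \tag{7}$$

In particular, with no lower bound on the exploration,

$$Y_{i\alpha_i^*,n}/\tau_n\to u_i^*\quad\text{almost surely on }\{\hat X_n\to x^*\}. \tag{8}$$

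### D.2 A lower bound on the scores

**Lemma D.2.** *Assume (B2). Let $\ell\in(0,\infty)$, and let $e_n\ge0$ be deterministic with*

$$\liminf_n\frac{\sum_{k\le n}e_k}{\log\tau_n\cdot\log\log\tau_n}\le\ell.$$

*Then $\limsup S_n/\tau_n\ge w^+(\ell)$ almost surely on the event*

$$\Omega_e=\{\hat X_n\to x^*\text{ and }P_n\le e_n\text{ for all large }n\}.$$

*Proof.* By Lemma B.2(a), it suffices to fix $s>0$ with $\ell J(s)<1$ and prove the lower bound $\psi(s)$. Fix $\rho>1$. For any small enough $\eta>0$, we can choose constants with

$$\ell(J(s)+\eta\log\rho)<\kappa_0<\kappa_1<\kappa_2<1.$$

Put $\bar\psi=\int_{1/\rho}^1m'(sx)\,dx$. Below, constants may depend on these parameters, but not on $T$ or $H$.

**Step 1: Many windows have low cost.** Define

$$B(T)=\{n:T/\rho<\tau_n\le T\},\qquad\operatorname{cost}(T)=\sum_{n\in B(T)}e_n\,[g(s\tau_n/T)+\eta].$$

Let $H=\log\tau_k$. Integrating term by term with $x=\tau_ne^{-t}$ and using (3), we get

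$$\int_0^H\operatorname{cost}(e^t)\,dt\le\sum_{n\le k}e_n\int_{1/\rho}^1[g(sx)+\eta]\frac{dx}x\le(J(s)+\eta\log\rho)\sum_{n\le k}e_n.$$

Along a deterministic sequence $H\to\infty$, the right side is at most $\kappa_0H\log H$. We consider only such $H$ from now on.

By Markov's inequality, the set of $t\in[\sqrt H,H]$ with $\operatorname{cost}(e^t)\le\kappa_1\log H$ has measure at least $(1-\kappa_0/\kappa_1)H-\sqrt H$. Take a maximal subset of it whose points are at least $\log\rho$ apart. For large $H$ and some $c>0$, this gives numbers

$$e^{\sqrt H}\le T_1<\dots<T_{N_H},\qquad N_H\ge cH.$$

Their windows $B(T_j)$ are disjoint and nonempty, and each has cost at most $\kappa_1\log H$. Let $n_j=\min B(T_j)$.

**Step 2: A change of measure in one window.** Let $\mathcal U$ be a small neighborhood of $x^*$. We may assume that $\alpha\ne\alpha_i^*$, since otherwise $P_n\to1$ on $\Omega_e$. That would force $\liminf e_n\ge1$, which is incompatible with the hypothesis by (5) and $\omega_n\to0$, so $\Omega_e$ would be empty.

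Call round $n$ *good* if $\hat X_n\in\mathcal U$ and $P_n\le e_n$. This is decided by $\mathcal F_n$. Fix $j$, and write $T=T_j$ and $B=B(T)$. Let $E_j$ be the event that some round of $B$ is not good, or that

$$\sum_{n\in B}\gamma_nV_n\ge(\bar\psi-3\eta)T.$$

We claim that, for some $c_0>0$ and all large $H$,

$$\mathbb P(E_j\mid\mathcal F_{n_j})\ge\pi_H:=c_0H^{-\kappa_2}. \tag{9}$$

In the rest of this step we condition on $\mathcal F_{n_j}$. For $n\in B$, let $t_n=s\tau_n/T$ if round $n$ is good, and $t_n=0$ otherwise. Put

$$\Pi_n=1+P_n(m_n(t_n)-1),\qquad l_n=t_n\chi_nR_n-\log\Pi_n,\qquad l=\sum_{n\in B}l_n.$$

Then $\mathbb E[e^{l_n}\mid\mathcal F_n]=1$ and $e^{l_n}\le e^{2sK}$. So $d\mathbb P'=e^l\,d\mathbb P$ defines a probability measure. On a good round with $P_n>0$,

$$\mathbb E'[V_n\mid\mathcal F_n]=\frac{m_n'(t_n)}{\Pi_n},$$

$$\mathbb E'[l_n\mid\mathcal F_n]=\frac{P_nt_nm_n'(t_n)}{\Pi_n}-\log\Pi_n=P_n\big[t_nm_n'(t_n)-m_n(t_n)+1+O(P_n)\big].$$

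On $\mathcal U$, the probability $P_n$ is small and $m_n,m_n'$ are close to $m,m'$. So for $\mathcal U$ small enough, every good round satisfies

$$\mathbb E'[V_n\mid\mathcal F_n]\ge m'(t_n)-\eta,\quad\mathbb E'[l_n\mid\mathcal F_n]\le e_n[g(t_n)+\eta],\quad\mathbb E'[l_n^2\mid\mathcal F_n]\le Ce_n. \tag{10}$$

For large $n$, the case $P_n=0$ arises only under the second alternative of (B2). Then $V_n=l_n=0$ and $m'\le0$, so (10) still holds. On rounds that are not good, $l_n=0$.

By (10), the $\mathbb P'$-compensator of $l$ is at most $\operatorname{cost}(T)\le\kappa_1\log H$. Its martingale part has variance at most $C\operatorname{cost}(T)/\eta=O(\log H)$. Chebyshev's inequality gives

$$\mathbb P'(l>\kappa_2\log H)=O(1/\log H).$$

Next, let $W=T^{-1}\sum_{n\in B}\gamma_n(V_n-\mathbb E'[V_n\mid\mathcal F_n])$, which has $\mathbb P'$-mean zero. Note that $\sum_{n\in B}\gamma_n\le T$.

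- Under the first alternative of (B2), $\mathbb E'[V_n^2\mid\mathcal F_n]\le e^{2sK}K^2/P_n=O(\tau_n/\gamma_n)$. Hence $\mathbb E'W^2=O(1)$.
- Under the second, $V_n\le0$ and $|\mathbb E'[V_n\mid\mathcal F_n]|\le e^{2sK}K$. Hence $W\le e^{2sK}K$.

In both cases, Lemma A.3 gives $\mathbb P'(W\ge-\eta)\ge2c_0$ for some $c_0>0$.

If all rounds of $B$ are good and $W\ge-\eta$, then (10) and convergence of Riemann sums give, for large $H$,

$$\frac1T\sum_{n\in B}\gamma_nV_n\ge\frac1T\sum_{n\in B}\gamma_nm'(s\tau_n/T)-2\eta\ge\bar\psi-3\eta.$$

Thus $\{W\ge-\eta\}\subseteq E_j$, and

$$\mathbb P(E_j)=\mathbb E'[e^{-l}\mathbb 1_{E_j}]\ge H^{-\kappa_2}\,\mathbb P'(W\ge-\eta,\ l\le\kappa_2\log H)\ge c_0H^{-\kappa_2}.$$

This proves (9).

**Step 3: Combining the windows.** Let $F_j=\{S_{n_j-1}\ge-T_j/\sqrt\rho\}\in\mathcal F_{n_j}$. Since $\mathbb E|S_{n_j-1}|\le KT_j/\rho$, we have $\mathbb P(F_j^c)\le K/\sqrt\rho$. By Markov's inequality, at least half of the $F_j$ occur with probability at least $1-2K/\sqrt\rho$.

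By (9) and successive conditioning,

$$\mathbb E\prod_j\Big(\mathbb 1_{F_j^c}+\frac{\mathbb 1_{F_j\setminus E_j}}{1-\pi_H}\Big)\le1.$$

So the probability that at least half of the $F_j$ occur while no $E_j\cap F_j$ occurs is at most $(1-\pi_H)^{N_H/2}$. This tends to $0$, because $\kappa_2<1$.

By the reverse Fatou lemma, with probability at least $1-2K/\sqrt\rho$ there are infinitely many $H$ for which some $E_j\cap F_j$ occurs. On $\Omega_e$, all late rounds are good. Evaluating $S_n$ at the last index of each such window, we get

$$\limsup S_n/\tau_n\ge\bar\psi-3\eta-\rho^{-1/2}$$

on $\Omega_e$, outside an event of probability at most $2K/\sqrt\rho$. Let $\eta\to0$ and then $\rho\to\infty$. Since $\bar\psi\to\psi(s)$, the lemma follows. ∎

Under the first alternative of (B2), the same proof applies to $-V_n$. It gives $\liminf S_n/\tau_n\le w^-(\ell)$ almost surely on $\Omega_e$.

### D.3 Proof of Theorem 2

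The inequality $\underline c_{i\alpha}>0$ follows from Lemma B.2(b) if $\lambda<\infty$, and from $w^+_{i\alpha}(\infty)=u_{i\alpha}$ otherwise.

*Part 1.* Apply Lemma D.1 to each deviation, and its version for $-V_n$ to each equilibrium action, with a common neighborhood $\mathcal U$. The following variables are then tight:

$$\sup_{n\ge0}\Big\{\sum_{k\le n}\gamma_kG_k(V_{i\alpha,k}-u_{i\alpha})-(\Delta_{i\alpha}-\underline c_{i\alpha}+\eta/3)\tau_n\Big\},$$

$$\sup_{n\ge0}\Big\{\sum_{k\le n}\gamma_kG_k(u_i^*-V_{i\alpha_i^*,k})-\eta\tau_n/3\Big\}.$$

Choose $n_1$ and $M_0\ge\max_i\theta_i'(1)$ such that $\hat X_n\in\mathcal U$ whenever $n\ge n_1$ and $Y_n+D_n\in\mathcal W_{M_0}$. Redefine $G_k=1$ for $k<n_1$. This preserves tightness, since $\mathbb E|V_{i\alpha,k}|\le K$.

Choose $M_1$ such that, for every $Y_1$, all the suprema are at most $M_1$ with probability at least $1-\delta$. Let $M_2=\sup_{n\ge0}(2\zeta_{n+1}-\eta\tau_n/3)<\infty$, and set $M=M_0+2M_1+M_2$.

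Let $Y_1\in\mathcal W_M$ and work on that event. If $G_1=\dots=G_n=1$, then

$$Z_{i\alpha,n+1}-2\zeta_{n+1}>M_0+(\underline c_{i\alpha}-\eta)\tau_n.$$

Hence $G_{n+1}=1$, and the inequality holds for all $n\ge0$ by induction. Apply Lemma B.1(b) to $Y_{n+1}$ and to $Y_{n+1}+D_{n+1}$.

*Part 2.* The bounds (2) follow from (7) and (8). They imply $X_n\to x^*$, so Lemma B.1(c) gives the formula for $X_{i\alpha,n}$.

*Part 3.* If $\lambda=\infty$, then $\underline c_{i\alpha}=\overline c_{i\alpha}$ and there is nothing to prove. Otherwise, (2) and Lemma B.1(b) show that, almost surely on $\{\hat X_n\to x^*\}$, eventually

$$P_n\le e_n:=\varepsilon_n/A_i+\phi_i(-\underline c_{i\alpha}\tau_n/2)\sim\lambda\omega_n/A_i.$$

The first alternative of (B2) holds. By (5), Lemma D.2 and its version for $-V_n$ apply with $\ell=\lambda/A_i$. So the outer inequalities in (7) are equalities, and (8) concludes the proof. ∎

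### D.4 Proof of Theorem 3

Suppose the lower limit is smaller than $1/I_{i\alpha}$, and choose $\ell$ strictly between the two. By Lemma D.2, Lemma B.2(b) and (8), almost surely on $\Omega_e$,

$$\liminf Z_{i\alpha,n}/\tau_n\le u_i^*-w^+_{i\alpha}(\ell)<0.$$

Thus $Z_{i\alpha,n}<-2\zeta_n$ infinitely often. At those times $\hat X_{i\alpha,n}\ge\hat X_{i\alpha_i^*,n}$ by Lemma B.1(a), which is incompatible with convergence. So $\mathbb P(\Omega_e)=0$, a contradiction.

For the last claim, take $e_n=\ell\omega_n$ with rational $\ell\in(0,1/I_{i\alpha})$ and use (5). ∎

### D.5 Proof of Theorem 4

Fix a deviation attaining $\lambda^*$, which is positive by hypothesis. Then $I<\infty$, so $R\not\equiv0$, and $u>0$ because rewards are nonnegative. The hypotheses also give $h_n\to\infty$ and $h_n=O(\tau_n)$.

Write $Z_n=Z_{i\alpha,n}$ and $z_n=Z_n/h_n$. We argue almost surely on $\{X_n\to x^*\}=\{\hat X_n\to x^*\}$. On this event, $z_n>0$ for all large $n$.

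**Step 1: $\liminf z_n=0$.** Otherwise $z_n\ge2c$ eventually, for some rational $c>0$. By Lemma B.1(b), eventually

$$P_n\le e_n:=\varepsilon_n/A_i+\phi_i(-ch_n)\sim\varepsilon_n/A_i.$$

Since $\limsup e_n/\omega_n<1/I$, this has probability zero by Theorem 3 and (5).

**Step 2: $\limsup z_n>0$.** Let $\xi_n$ be $V_{i\alpha_i^*,n}-V_{i\alpha,n}$ minus its conditional mean, and put $W_j=2^{-j}\sum_{n\in B_j}\gamma_n\xi_n$. For large $n$,

$$\mathbb E[\xi_n^2\mid\mathcal F_n]\le2K^2A_i/\varepsilon_n=O(\tau_n/\gamma_n).$$

So, given the history before $B_j$, the variable $W_j$ has mean zero and bounded variance. By Lemma A.3 and Theorem A.2, $W_j\ge-\Delta_{i\alpha}/2$ infinitely often, almost surely.

If $z_n\to0$, then $Z_n/\tau_n\to0$. The conditional means above tend to $\Delta_{i\alpha}$, and $\sum_{n\in B_j}\gamma_n\sim2^j$. Hence $W_j\to-\Delta_{i\alpha}$, a contradiction.

**Step 3: Time spent in a band.** By Steps 1 and 2, there is a rational $a\in(0,u/2)$ such that $z_n$ passes from below $a$ to above $2a$ infinitely often. By countability, it suffices to rule this out for each fixed $a$.

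Eventually $\hat X_{i\alpha_i^*,n}\ge1/2$. Since rewards are nonnegative, this gives $Z_{n+1}\le Z_n+2K\gamma_n$. As $Z_{n+1}>0$ and $h_{n+1}\ge h_n$, we get $z_{n+1}\le z_n+2K\varepsilon_n$. So, during each late passage, the sum of $\varepsilon_n$ over the rounds with $z_n\in[a,2a]$ is at least $(a-o(1))/(2K)$. Therefore

$$\sum_n\varepsilon_n\mathbb 1\{z_n\in[a,2a]\}=\infty. \tag{11}$$

**Step 4: One sample reverses the scores.** Let

$$E_n=\{z_n\in[a,2a],\ \alpha_n=(\alpha;\alpha_{-i}^*),\ R_n\ge u\}.$$

The law $\nu_i(\alpha;\alpha^*_{-i})$ has mean $u$, so it gives positive mass to $[u,K]$. For large $n$, the other players choose $\alpha^*_{-i}$ with probability at least $1/2$. Hence $\mathbb P(E_n\mid\mathcal F_n)$ is eventually at least a positive constant times the $n$-th term of (11). By Theorem A.2, infinitely many $E_n$ occur.

On $E_n$ with $n$ large, Lemma B.1(b) gives

$$P_n\le\varepsilon_n/A_i+\phi_i(-ah_n/2)\le\varepsilon_n.$$

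Therefore $Z_{n+1}\le2ah_n-\gamma_nu/\varepsilon_n=(2a-u)h_n<0$. This contradicts $z_n>0$ for all large $n$. ∎

### D.6 Proofs of the corollaries

*Proof of Corollary 2.* In (a), $\varepsilon_n/\omega_n\to\infty$. In (b), $\varepsilon_n/\omega_n\to\lambda=c/(1-p)$. If $\lambda>\lambda^*$, Theorem 2 gives (1), since $\gamma_n$ is bounded.

Now let $\lambda\le\lambda^*$, and fix a deviation attaining $\lambda^*$. On the event that (1) holds for all $n$, we have $\hat X_n\to x^*$ and

$$P_n\le\varepsilon_n/A_i+Ce^{-c_i\tau_n}\sim\lambda\omega_n/A_i$$

for a deterministic $C$. By Lemma D.2, Lemma B.2(b) and (8), almost surely on this event,

$$\liminf Z_{i\alpha,n}/\tau_n\le u_i^*-w^+_{i\alpha}(\lambda/A_i)\le0.$$

Since $X_{i\alpha,n}/X_{i\alpha_i^*,n}=e^{-Z_{i\alpha,n}}$, this contradicts (1). So the event is null. ∎

*Proof of Corollary 3.* (a) Here $\varepsilon_n/\omega_n=\tau_n/L(\tau_n)\to\infty$. Hence $\omega_n\to0$ and Theorem 2 applies. Its bound vanishes for large $n$, because the kernels are non-steep.

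(b) Here $\tau_n\sim\log n\cdot\log\log n$. So $\omega_n\sim\omega_n^*$, and $e^{-c\tau_n}=o(\omega_n^*)$ for every $c>0$. Combine Theorem 2(1) with $\hat X_{i\alpha,n}\ge\varepsilon_n/A_i$.

(c) Suppose the claim fails. Then there are $\ell\in(0,1/I_{i\alpha})$ and $n_0$ such that the event

$$\{\hat X_n\to x^*\text{ and }P_n\le\ell\omega_n^*\text{ for all }n\ge n_0\}$$

has probability $\pi>0$. For exponential weights,

$$P_n\ge(1-\varepsilon_n)A_i^{-1}e^{-2\|Y_{i,n}\|},\qquad\mathbb E\|Y_{i,n}\|\le\|Y_{i,1}\|+A_iK\tau_n.$$

By Markov's inequality, there is a $C$ such that $\mathbb P(P_n\ge e^{-C\tau_n})>1-\pi$ for each large $n$. The two events must intersect, so $\ell\omega_n^*\ge e^{-C\tau_n}$. Hence $\tau_n\ge(\log n)/C$ for large $n$, and

$$\log\tau_n\cdot\log\log\tau_n\ge(1-o(1))\log\log n\cdot\log\log\log n\sim\sum_{k=n_0}^n\omega_k^*.$$

Theorem 3 with $e_n=\ell\omega_n^*$ for $n\ge n_0$ now gives $\ell\ge1/I_{i\alpha}$, a contradiction. ∎
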